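# Separation over the Ramping Polytope of a Slow Generator with Reserves Is as Hard as Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Knueven, Ostrowski and Wang separate over the ramping polytope of a generator with spinning reserve by solving a linear program. We show that, for slowly ramping generators, this task is as hard as linear programming itself. Fix all generator data except the maximum output, with a minimum up time of at least two and with start-up and shut-down limits within one ramp of the minimum output. Feasibility of a linear program of size $S$ then reduces in linear time to membership in the ramping polytope, with horizon and maximum output $O(S)$. For systems with variables bounded by one and small integer coefficients, the reduction loses only a polynomial factor in accuracy. If the maximum output is a sufficiently large constant, exact membership is P-complete, although optimization over the same polytope is in NC. Both results also hold for the more common reserve model, with any minimum up time, provided that the shut-down limit exceeds the minimum output.

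## 1 Introduction

System operators solve the unit commitment problem (UC) every day to decide which generators run and how much they produce. Mixed-integer solvers perform best on it when each generator is described tightly. The tightest description is the *ramping polytope*, the convex hull of one generator's feasible schedules over $T$ periods.

Knueven et al. (2018) gave an extended formulation of this polytope, including reserves, with $O(T^3)$ variables. They used it in a cut-generating linear program, and discussed ways to make that program cheaper on long horizons. One might hope to replace it altogether. Optimizing over a single generator is a simple dynamic program (Frangioni and Gentile 2006), and several exponential families of ramping inequalities have direct separation algorithms (Damcı-Kurt et al. 2016).

We prove two limits on any exact replacement. Both use time-independent generator data satisfying Definition 1, which covers the start-up limits, shut-down limits and minimum up times for which Knueven et al. generated cuts.

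- If the ratio of output range to ramp rate may grow linearly with $T$, then general linear feasibility reduces to separation in linear time (Theorem 2). A separation algorithm running in time $O(T^c)$, with $c\ge1$, would decide every linear system of size $S$ in time $O(S^c)$.
- If that ratio is a sufficiently large constant, separation is P-hard (Theorem 3). Unless $\mathrm P=\mathrm{NC}$, it cannot be done in polylogarithmic time on polynomially many processors, whereas optimization can.

The paper proceeds as follows. Section 2 reviews earlier work, defines the polytope and states an embedding theorem. Section 3 derives the lower bounds and discusses their reach, and Section 4 concludes. Appendix A proves the embedding theorem.

## 2 The Separation Problem

Given a fractional schedule, the separation problem asks for a valid inequality that cuts it off, or for confirmation that it lies in the ramping polytope. Our lower bounds hold already for deciding membership.

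Earlier results for one generator are mostly positive. Without ramping, the minimum up/down time polytope has an explicit description and fast separation (Lee et al. 2004, Rajan and Takriti 2005). With ramping, Damcı-Kurt et al. (2016) and Pan and Guan (2016) give short-horizon hulls and efficiently separable families of inequalities. Pan and Guan (2017) describe the reserve-free hull for all $T$ when the output range is one or two ramps, or when only one ramping direction is limited. Tian et al. (2026) and Elgersma et al. (2026) give further two-period hulls. For general data and horizons, the known exact descriptions are extended formulations (Frangioni and Gentile 2015, Guan et al. 2018, Knueven et al. 2018).

Hardness of separation is known for inequalities that couple several generators (Bendotti et al. 2018), where optimization is also hard. We know of no earlier hardness result for separation over the single-generator polytope.

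Our results follow a line of work showing that special linear programs are as hard as general ones. Examples are two-commodity flow (Itai 1978, Ding et al. 2022) and the local marginal polytope (Průša and Werner 2013). Those reductions build a graph that mirrors the given program. Here the constraints are identical in every period, so the program must be stored in the point to be separated. The P-hardness of general linear programming is due to Dobkin et al. (1979).

### 2.1 3-bin Formulation

Let $p_t$ be the output and $\bar p_t$ the available power in period $t$. Let $u_t,v_t,w_t\in\{0,1\}$ indicate being on, starting up and shutting down. Variables with nonpositive index are zero, so the generator is initially off. For $t\in[T]=\{1,\dots,T\}$ we require

$$u_t-u_{t-1}=v_t-w_t,\qquad \sum_{i=t-UT+1}^t v_i\le u_t,\qquad \sum_{i=t-DT+1}^t w_i\le 1-u_t, \tag{1}$$

$$\underline Pu_t\le p_t\le\bar p_t\le\overline Pu_t,\qquad \bar p_t-p_{t-1}\le RU\,u_{t-1}+SU\,v_t. \tag{2}$$

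We treat two conventions for ramping down. In the *two-sided* model of Knueven et al. (2018), both ramp rates restrict the reserve:

$$\bar p_{t-1}-p_t\le RD\,u_t+SD\,w_t. \tag{3}$$

In the more common *one-sided* model (e.g., Carrión and Arroyo 2006), constraint (3) is replaced by

$$p_{t-1}-p_t\le RD\,u_t+SD\,w_t,\qquad \bar p_{t-1}\le \overline P(u_{t-1}-w_t)+SD\,w_t. \tag{4}$$

**Definition 1.** An *admissible type* consists of one of the two models, positive integers $UT,DT$, and rationals $\underline P\ge0$, $RU,RD>0$ and
$$SU,SD\in[\,\underline P,\ \underline P+\min(RU,RD)\,].$$
We require $UT\ge2$ in the two-sided model and $SD>\underline P$ in the one-sided model.

We fix an admissible type throughout, and all implicit constants may depend on it. Put $R=RU+RD$ and normalize:

$$x_t=\frac{p_t-\underline Pu_t}{R},\qquad y_t=\frac{\bar p_t-\underline Pu_t}{R},\qquad K=\frac{\overline P-\underline P}{R},$$

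$$\alpha=\frac{RU}{R},\qquad \beta=\frac{RD}{R},\qquad \alpha_0=\frac{SU-\underline P}{R},\qquad \beta_0=\frac{SD-\underline P}{R}.$$

Thus $\alpha+\beta=1$, and a large $K$ means a slow generator. The ramping polytope $\mathcal R_{K,T}$ is the convex hull of the feasible vectors $(x,y,u,v,w)$. Distances are in the 1-norm.

### 2.2 Uncrossing Dispatch Polytopes

Let $\mathcal T$ be the set of intervals $I=[a,b]\subseteq[T]$ with $|I|\ge UT$ or $b=T$. Write $\chi_I$ for the status vector $(u,v,w)$ of a generator that is on exactly during $I$. Its feasible dispatches $z=(x,y)$ form a polytope $D_I$, defined by

$$0\le x_t\le y_t\le K,\qquad y_t\le x_{t-1}+\alpha,\qquad x_{t-1}\le x_t+\beta\qquad(t\in[T]), \tag{5a}$$

$$y_{t-1}\le x_t+\beta\qquad(t\in[T],\ \text{two-sided model only}), \tag{5b}$$

$$y_t=0\ \ (t\notin I),\qquad y_a\le\alpha_0,\qquad y_b\le\beta_0\ \text{ if } b<T. \tag{5c}$$

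We may impose (5a) and (5b) across the ends of $I$ because $\alpha_0\le\alpha$ and $\beta_0\le\beta$. We call an interval together with a dispatch a *run*.

Splitting schedules into runs shows that every point of $\mathcal R_{K,T}$ has the form

$$\sum_{I\in\mathcal T}\gamma_I\,(z^I,\chi_I),\qquad \gamma\ge0,\quad z^I\in D_I. \tag{6}$$

Conversely, (6) lies in $\mathcal R_{K,T}$ whenever $\sum_I\gamma_I\le1$, since staying off is feasible.

Say that $[a,b]$ and $[c,d]$ *cross* if $a<c$, $b<d$ and they share at least $UT$ periods. Call $\gamma$ *uncrossed* if no two intervals in its support cross. The next lemma lets us prescribe the intervals in (6) through the status variables. It starts from the standard uncrossing argument (Edmonds and Giles 1977).

**Lemma 1.** *Let $\gamma\ge0$ be uncrossed, and let $(z,\sum_I\gamma_I\chi_I)$ be at distance $\varepsilon$ from $\mathcal R_{K,T}$. Then $z$ is within distance $9T^4\varepsilon$ of $\sum_I\gamma_ID_I$.*

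*Proof.* Take a nearest point of $\mathcal R_{K,T}$. Among its representations (6), which form a compact set, choose one whose weights $\gamma'$ maximize $\sum_I\gamma'_I|I|^2$.

Suppose that $I$ and $J$ in the support of $\gamma'$ cross. Difference constraints are preserved by coordinatewise maxima and minima. Hence $\max(z^I,z^J)\in D_{I\cup J}$ and $\min(z^I,z^J)\in D_{I\cap J}$, and both intervals belong to $\mathcal T$. Moving a little weight from $I,J$ to these two runs preserves the point and increases the objective. So $\gamma'$ is uncrossed.

We next recover any uncrossed $\gamma$ from its status vector. Let $W(a,b)=\sum_{I\supseteq[a,b]}\gamma_I$. If $[a,b]\subseteq[T]$ has length $UT$ or $UT+1$, every interval starting in $[a+1,b]$ contains $b$, so
$$W(a,b)=u_b-\sum_{t=a+1}^bv_t.$$
If $[a,b]$ is longer, the support intervals containing $[a+1,b-1]$ form a chain under inclusion. Those containing $a$ and those containing $b$ are two upper segments of this chain, so
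$$W(a,b)=\min\{W(a,b-1),\,W(a+1,b)\}.$$
For intervals of length at least $UT$,
$$\gamma_{[a,b]}=W(a,b)-W(a-1,b)-W(a,b+1)+W(a-1,b+1),$$
and for shorter ones $\gamma_{[a,T]}=v_a$.

These formulas give $|\gamma_I-\gamma'_I|\le4\varepsilon$ for every $I$. There are at most $T^2$ intervals, and $\|z^I\|_1\le2T^2$ by (5a). Hence $\|z-\sum_I\gamma_Iz^I\|_1\le\varepsilon+8T^4\varepsilon$. □

### 2.3 Embedding Linear Systems

A *box system* has the form
$$M\xi=0,\qquad l\le\xi\le h,$$
where $M$ is a nonzero integer matrix and $l\le h$ have entries in $\{-1,0,1\}$. Its *size* is the number of rows and columns plus $\sum_{i,j}|M_{ij}|$. Its *residual* is $\min\{\|M\xi\|_\infty: l\le\xi\le h\}$, which vanishes exactly when the system is feasible.

The system is *balanced* if every column has the form

$$e_{i_1}-e_{i_2}-e_{i_3}+e_{i_4},\qquad i_1<i_2\le i_3<i_4,\qquad i_1+i_4=i_2+i_3. \tag{7}$$

For such a column, add $i_4-i_1$ to the number of columns whose first nonzero row lies in $[i_1,i_4]$. The *width* of the system is the largest of these sums.

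**Theorem 1.** *For every admissible type there are constants $H$ and $c$ with the following property. Given a balanced system with $n$ rows, $N$ columns and width $\omega$, and given $K\ge H\omega$, put $T=H(\lceil K\rceil+1+n+N)$. There is a point $X^*$ such that:*

*(a) if the system is feasible, then $X^*\in\mathcal R_{K,T}$;*

*(b) the residual of the system is at most $T^c\operatorname{dist}(X^*,\mathcal R_{K,T})$.*

*If $K$ is an integer or a fixed rational, the coordinates of $X^*$ have a common denominator $O(T)$. They can be computed in $O(T)$ time, and also in $O(\log T)$ space.*

*Proof.* See Appendix A. □

Time is counted in operations on words of logarithmic length.

## 3 Lower Bounds for Cut Generation

### 3.1 From Box Systems to Balanced Systems

Call a box system a *staircase of order $k$* if its entries are at most $k$ in absolute value, its rows and its columns are split into consecutive blocks of size at most $k$, and column block $b$ meets only row blocks $b$ and $b+1$.

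**Lemma 2.** *A box system of size $S$ can be converted, in linear time or in logarithmic space, into a balanced system of size $O(S)$. If the original is feasible, so is the new system. The original residual is at most $O(S^2)$ times the new one. A staircase of order $k$ yields a system whose width is bounded in terms of $k$.*

*Proof.* Let the equations be $C\eta=0$, and discard zero columns. We first build an intermediate matrix $Z$. For every row $r$ of $C$, create two rows $r^+$ and $r^-$.

Write column $j$ of $C$ as a sum of $k_j=\sum_r|C_{rj}|$ signed unit vectors. Create consecutive private rows $a_1,\dots,a_{k_j},b_1,\dots,b_{k_j}$, and give $\eta_j$ the column $\sum_\nu e_{b_\nu}-\sum_\nu e_{a_\nu}$. If the $\nu$th summand is $\pm e_r$, add two variables in $[-1,1]$ with columns
$$e_{r^\pm}-e_{b_\nu}\qquad\text{and}\qquad e_{a_\nu}-e_{r^\mp}.$$
The private rows force both variables to equal $\eta_j$. Rows $r^\pm$ then read $\pm(C\eta)_r=0$. Writing $\xi$ for all the variables, we also have $\|C\eta\|_\infty\le(S+1)\|Z\xi\|_\infty$.

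Number the rows of $Z$ as $1,\dots,n-1$. After negating some variables, each column is $-1$ on an interval $[i_1,i_2-1]$ and $+1$ on a later interval $[i_3,i_4-1]$ of equal length. Define
$$(M\xi)_i=(Z\xi)_{i-1}-(Z\xi)_i\qquad(i\in[n]),$$
with $(Z\xi)_0=(Z\xi)_n=0$. The columns of $M$ have the form (7), and $\|Z\xi\|_\infty\le n\|M\xi\|_\infty$.

For a staircase, list the rows of $Z$ block by block. Each column then spans a bounded number of rows, and each row meets a bounded number of columns. This bounds the width. □

### 3.2 General Linear Programs

**Theorem 2.** *Fix an admissible type. From either input below, one can compute in $O(S)$ time integers $K,T=O(S)$ and a point $X^*$, with $O(\log S)$ bits per coordinate, that lies in $\mathcal R_{K,T}$ if and only if the input is feasible.*

*(a) A box system of size $S$. In this case a residual of $\delta$ implies $\operatorname{dist}(X^*,\mathcal R_{K,T})\ge\delta/S^{O(1)}$.*

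*(b) An integer system $Lq=b$, $q\ge0$, with no zero rows or columns in $L$, whose nonzero entries have total bit length $S$.*

*Proof.* For (a), apply Lemma 2 and then Theorem 1 with $K=H(n+N)\ge H\omega$.

We reduce (b) to (a) by scaling and binary expansion, as in Itai (1978) and Průša and Werner (2013). Every minor of $(L\ b)$ is at most $\prod(1+|a|)\le2^S$ in absolute value, where $a$ ranges over the entries. By Cramer's rule, a feasible system has a solution with entries at most $2^S$.

Start with a variable fixed to $1$ and halve it $2S$ times, obtaining a variable $\eta_0=2^{-2S}$. Consider the equations $L\eta-b\eta_0=0$. For each of their variables, add a chain of successive doubles, with as many members as the largest bit length in its column. Each equation can then be written with coefficients $\pm1$, one for each nonzero binary digit. Restrict all variables to $[0,1]$.

This box system has size $O(S)$. Any solution gives a solution $q=2^{2S}\eta$ of the input. Conversely, a solution $q$ with entries at most $2^S$ gives values that all lie in $[0,1]$. □

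**Remark 1.** A cut generator only needs to handle points satisfying the continuous relaxation of the 3-bin constraints. This does not affect Theorem 2 or Theorem 3. The reduction can test those constraints first, and a violation already proves infeasibility.

### 3.3 A Fixed Generator

For fixed $K$, Theorem 1 accepts only systems of bounded width. The usual linear program for a Boolean circuit does not have bounded width, so we start from a numerical problem.

The *superincreasing knapsack problem* gives, in binary, a target $\tau$ and positive integers $g_1,\dots,g_k$ with $g_i>\sum_{j>i}g_j$. It asks whether some subset sums to $\tau$. It is P-complete under logarithmic-space reductions (Karloff and Ruzzo 1989).

**Lemma 3.** *There is an absolute constant $k_0$ such that feasibility of staircases of order $k_0$ is P-hard.*

*Proof.* Put $\eta_0=|2\tau-\sum_ig_i|$ and consider the recursion

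$$\eta_i=|\eta_{i-1}-g_i|\qquad(i\in[k]). \tag{8}$$

The knapsack instance is solvable exactly when $\eta_0$ is a signed sum $\sum_i\pm g_i$. This holds exactly when $\eta_k=0$. Indeed, if $\eta_k=0$, unwinding (8) gives such a sum. Conversely, if $\eta_{i-1}=\sum_{j\ge i}\pm g_j\ge0$, then $g_i$ has a plus sign, so $\eta_i$ is a signed sum of the later terms.

Divide all numbers by a power of two so that $\eta_0$ and the $g_i$ lie in $[0,1)$. We relax the absolute values, as in the folding construction of Ben-Tal and Nemirovski (2001), and track squares in variables $q_i$:

$$\eta_i\ge\pm(\eta_{i-1}-g_i),\qquad q_i=q_{i-1}-2g_i\eta_{i-1}+g_i^2,\qquad q_0=\eta_0^2,\qquad \eta_k=q_k=0. \tag{9}$$

This system is linear, since $\eta_0$ and the $g_i$ are data. Every solution satisfies
$$(q_{i-1}-\eta_{i-1}^2)-(q_i-\eta_i^2)=\eta_i^2-(\eta_{i-1}-g_i)^2\ge0.$$
The left sides sum to zero, so (8) holds. Conversely, if (8) ends at zero, then $q_i=\eta_i^2$ solves (9) with all values in $[0,1]$.

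It remains to remove the long coefficients. Write (9) as a program on a fixed number of registers in $[0,1]$, one of which is fixed to $1$. Each line has fresh variables for all registers, and copies any value that is still needed.

To multiply a register $f$ by a binary constant $0.b_1\cdots b_B$, set a register $a$ to zero and apply $2a'=a+b_\nu f$ for $\nu=B,\dots,1$. Two such multiplications produce $\eta_0$ and $q_0$. Three more produce $g_i$, $g_i^2$ and $g_i\eta_{i-1}$ in round $i$. Each inequality in (9) becomes an equation using twice a slack register.

Every equation links at most two consecutive lines and has coefficients in $\{0,\pm1,\pm2\}$. The result is a staircase of bounded order, and it can be written down in logarithmic space. □

**Theorem 3.** *For every admissible type there is a constant $K_0$ such that, for every fixed rational $K\ge K_0$, deciding whether $X\in\mathcal R_{K,T}$ is P-complete under logarithmic-space reductions. This holds even when the coordinates of $X$ have a common denominator $O(T)$.*

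*Proof.* Lemmas 2 and 3 give a P-hard family of balanced systems of width at most an absolute constant $\omega_0$. Apply Theorem 1 with $K_0=H\omega_0$. The problem is in P by linear programming over the flow formulation in the next proof. □

The following proposition contrasts Theorem 3 with optimization. It also shows that Theorem 3 needs exactness, unless $\mathrm P=\mathrm{NC}$. Its finite state space is of the kind used by Guan et al. (2018).

**Proposition 1.** *Fix an admissible type and a rational $K$.*

*(a) Linear optimization over $\mathcal R_{K,T}$ takes $O(T)$ arithmetic operations and is in NC.*

*(b) Given $X$ and a positive integer $Q$ in unary, an NC algorithm distinguishes $X\in\mathcal R_{K,T}$ from $\operatorname{dist}(X,\mathcal R_{K,T})>1/Q$.*

*Proof.* Scale the data to integers. For a fixed status the remaining constraints are bounds and difference constraints, so the polytope is the convex hull of the integral schedules. These are the paths in a layered graph with $O(1)$ nodes per layer. A node records the five variables of its period and the time since the last switch, capped at $\max(UT,DT)$. Optimization is therefore a product of $T$ constant-size $(\max,+)$ matrices, which proves (a).

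The polytope is a projection of the unit flows in this graph. Suppose such a flow projects to $X$. Multiply it by an integer $Q'$ and round it to an integral flow of value $Q'$, changing each arc by less than one. After division by $Q'$, its projection is within $c'/Q'$ of $X$ in each coordinate, for an integer constant $c'$.

Take $Q'=5c'TQ$, and accept if an integral flow with this property exists. Acceptance implies $\operatorname{dist}(X,\mathcal R_{K,T})\le1/Q$. The flows in one layer have polynomially many possible values, so the test is a reachability problem of polynomial size. Reachability is in NC. □

### 3.4 Reflections

The lower bounds apply to every exact separation method, including row and column generation inside the cut-generating program. Theorem 2(a) also shows that an inverse-polynomial tolerance does not remove the difficulty when $K$ grows. A routine with such a tolerance still decides box systems to inverse-polynomial accuracy.

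The bounds are reductions, so they are conditional on the difficulty of linear programming and on $\mathrm P\ne\mathrm{NC}$. They are also asymptotic. We have not optimized $K_0$, and it is far larger than the values in the hourly test set of Knueven et al. (2018), whose units reach full output in about two periods on average. Our results do not conflict with the fast separation observed there. They concern the regime approached when periods are shortened, since $K$ and $T$ then grow together.

## 4 Conclusion

For admissible generators with reserves and a long enough ramping time, a single fractional schedule can encode an arbitrary linear system with linear overhead. Exact separation remains P-hard for one sufficiently slow fixed generator. Our construction leaves open the two-sided model with $UT=1$, the one-sided model with $SD=\underline P$, and the smallest $K$ for which P-completeness holds.

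## A Balanced Systems as Fractional Schedules

We prove Theorem 1. Each row becomes a long run that climbs from minimum to maximum output, and the row's equation says that this run stays on schedule. Each column becomes a time window in which long runs can trade ramping with two short runs. A linear objective then rules out all other trades.

*Step* $t$ leads from period $t-1$ to period $t$. For $z=(x,y)$, put
$$\Delta_t=x_t-x_{t-1},\qquad \sigma_t=\Delta_t+\beta,\qquad \rho_t=y_t-x_t.$$
Then (5a) and (5b) become

$$x_t\ge0,\quad y_t\le K,\quad \sigma_t\ge0,\quad 0\le\rho_t\le1-\sigma_t,\quad\text{and, if two-sided, }\ \rho_{t-1}\le\sigma_t. \tag{10}$$

A run *climbs* at step $t$ if $\sigma_t=1$ and *descends* if $\sigma_t=0$. A run on $[a,b]$ starts at step $a$ and shuts down at step $b+1$.

### A.1 The Gadget

A gadget is a word of *cheap* steps $\mathsf c$, *dear* steps $\mathsf d$ and four *marked* steps $\mathsf 1,\mathsf 2,\mathsf 3,\mathsf 4$. The marked steps occur at times $t_1,\dots,t_4$, and we put $m=t_4$. The gadget carries two *short runs* on intervals $A$ and $B$, with reference dispatches $\hat z^A$ and $\hat z^B$. They have $y_t=x_t$ unless stated otherwise.

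**Two-sided model.** Let $\theta_0=\min(\alpha,\beta)/2$, $k_A=\lfloor(\alpha_0+UT\alpha)/\beta\rfloor$ and $k_B=\lfloor(\beta_0+UT\beta)/\alpha\rfloor$. The word is
$$\mathsf c^{UT+1}\ \mathsf d^{k_A}\ \mathsf 2\ \mathsf 4\ \mathsf 1\ \mathsf 3\ \mathsf c^{k_B}\ \mathsf d^{UT+1}.$$

- Run $A$ starts at the first step, at level $\alpha_0$. It climbs $UT$ times and descends $k_A$ times, reaching $x_{m-2}\in[0,\beta)$. It then has $x_{m-1}=\theta_0$, $x_m=0$ and $y_m=\beta_0$. Its last period is $m$.
- Run $B$ starts at step $m$, with $x_m=0$ and $y_m=\alpha_0$. It has $x_{m+1}=\theta_0$ and $x_{m+2}=\beta_0+UT\beta-k_B\alpha\in[0,\alpha)$. It climbs $k_B$ times, descends $UT$ times to level $\beta_0$, and shuts down at the last step.

The intervals share only period $m$. Since $UT\ge2$, they do not cross.

**One-sided model.** Let $\theta_0=\beta_0/2>0$ and $k=\max(UT,\lceil2/\beta\rceil)$. Choose the integers $k_A,k_B$ for which
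$$\sigma^A=(k+1)\beta+\theta_0-\alpha_0-k_A\alpha\qquad\text{and}\qquad \sigma^B=(k+3)\beta+\theta_0-\alpha_0-k_B\alpha$$
lie in $[\beta/2,1-\beta/2)$. This range has length $\alpha$, so they exist, and $1\le k_A\le k_B$. The word is
$$\mathsf c^{k_B+1}\ \mathsf 1\ \mathsf 2\ \mathsf d^{k}\ \mathsf 4\ \mathsf 3.$$

- Run $A$ starts at step $t_1-k_A$, at level $\alpha_0$. It climbs through step $t_1$, has $\sigma_{t_2}=\sigma^A$, and descends to $x_{m-1}=\theta_0$. Its last period is $m-1$.
- Run $B$ starts at the first step, at level $\alpha_0$. It climbs $k_B$ times, has $\sigma_{t_1}=\sigma^B$, and descends to $x_m=\theta_0$. It has $y_m=\beta_0$, and its last period is $m$.

Here $A\subset B$, so again the intervals do not cross.

**Common properties.** In both models $|A|,|B|\ge UT$. Let $\zeta^A$ have $x_t=1$ for $t_2\le t<t_4$, and let $\zeta^B$ have $x_t=1$ for $t_1\le t<t_3$. Both have $x_t=0$ elsewhere, $y_m=0$, and $y_t=x_t$ for $t\ne m$. The levels listed above and the bound $\alpha_0,\beta_0\le\min(\alpha,\beta)$ give

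$$\hat z^A+\theta\zeta^A\in D_A,\qquad \hat z^B+\theta\zeta^B\in D_B\qquad(|\theta|\le\theta_0), \tag{11}$$

provided that $K$ is at least the length $H_0$ of the word.

Define the linear function

$$E(z)=\begin{cases}y_m+x_m-x_{m-1}-x_{m+1}=\rho_m+\sigma_m-\sigma_{m+1}&\text{(two-sided)},\\ y_m-x_{m-1}=\rho_m+\sigma_m-\beta&\text{(one-sided)}.\end{cases}$$

The directions $\zeta^A,\zeta^B$ have zero increments at all unmarked steps, and

$$(\Delta_{t_1},\Delta_{t_2},\Delta_{t_3},\Delta_{t_4},E)=\begin{cases}(0,1,0,-1,-1)&\text{at }\zeta^A,\\ (1,0,-1,0,-1)&\text{at }\zeta^B.\end{cases} \tag{12}$$

### A.2 The Horizon and the Long Runs

Let $G=\lceil(H_0+1)/\alpha\rceil$ and $H=H_0+2G$. A *plain cell* consists of $H$ cheap steps. A *gadget cell* consists of $G$ cheap steps, the word, and $G$ more cheap steps.

The horizon is divided into stages $0,\dots,n$. Stage $0$ opens with $\lceil K\rceil+1$ plain cells, and every other stage opens with one. Stage $s$ continues with one gadget cell for each column having $i_1=s+1$. Let $d_s$ be the last period of stage $s$, so that $d_n=T$. A subscript $j$ refers to the gadget of column $j$ and is omitted when clear.

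Give each step an integer *price* $\pi_t$. A cheap step in stage $s$ has price $s$, the marked step $t_k$ has price $i_k$, and a dear step has price $n+1$.

For $i\in[n]$ and $\xi\in\mathbb R^N$, we define a vector $z^i(\xi)$, the *long run* $i$, on an interval $[a_i,T]$. It starts at level $\alpha_0$. For $a_i<t\le d_{i-1}$, it climbs if $\pi_t<i$ and descends if $\pi_t>i$. In this range, $\pi_t=i$ occurs only at a step $t_k$ of a column $j$ with $i_k=i$. There we set

$$\sigma_{t_1}=\frac{\xi_j-l_j}2,\qquad \sigma_{t_2}=\frac{1-\xi_j}2,\qquad \sigma_{t_3}=\frac{1-\xi_j}2,\qquad \sigma_{t_4}=1-\frac{h_j-\xi_j}2, \tag{13}$$

respectively. For $t>d_{i-1}$, it has $x_t=\min(K,x_{t-1}+\alpha)$ at cheap steps and descends at all others. Its reserve $\rho_t$ is zero, except that in each gadget after $a_i$,

$$\rho_m=\sigma_{m+1}-\sigma_m\ \ \text{(two-sided)},\qquad \rho_m=1-\sigma_m\ \ \text{(one-sided)}. \tag{14}$$

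In particular, $E_j(z^i(\xi))$ does not depend on $\xi$.

It remains to choose $a_i$. At $\xi=0$, the rule for $t\le d_{i-1}$ gives $\sigma_t\in[0,1]$, except for at most one step per cell, where $\sigma_t\in[-1/2,3/2]$. Every gadget cell contains a dear step and $2G$ padding steps. Hence the rule raises the level by between $1$ and $H\alpha$ in each cell.

Let $a_i$ be the smallest multiple of $H$ for which this rule, started at level $\alpha_0$ with $\xi=0$, gives $x_{d_{i-1}}\le K$. The plain cells of stage $0$ ensure $a_i>0$. By minimality,

$$K-H\alpha<x_{d_{i-1}}\le K. \tag{15}$$

Since $K\ge H\omega$, the run starts at least $\omega$ cells before $d_{i-1}$. By the definition of width, it therefore starts before the cell of every column with $i_1\le i\le i_4$.

By (15), the run reaches $K$ in the first cell of stage $i$. The padding returns it to $K$ at the end of every later cell. Thus $x_{d_s}=K$ for all $s\ge i$.

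Put $\hat z^i=z^i(0)$. This reference vector need not be feasible, because $\xi=0$ need not lie in the box. Give long runs weight $1$ and short runs weight $\kappa=\lceil1/(2\theta_0)\rceil$, and define

$$X^*=\frac1{n+2N\kappa}\left[\sum_{i=1}^n(\hat z^i,\chi_{[a_i,T]})+\kappa\sum_{j=1}^N\Big((\hat z^{A_j},\chi_{A_j})+(\hat z^{B_j},\chi_{B_j})\Big)\right]. \tag{16}$$

The weights in (16) sum to one and are uncrossed. Indeed, long intervals share their right endpoint, and each of them contains or misses each short interval. Short intervals in different cells are disjoint.

### A.3 From a Solution to a Decomposition

Let $\xi$ solve the balanced system. By (13), replacing $0$ by $\xi$ changes the level of run $i$ at $d_{i-1}$ by $(M\xi)_i/2=0$. The run is therefore unchanged from then on.

We check (10) for $z^i(\xi)$. Since $l\le\xi\le h$, every $\sigma_t$ lies in $[0,1]$. Hence (14) satisfies the upper bounds on $\rho_m$. It also gives $\rho_m\ge0$, because in the two-sided model $\sigma_m>0$ implies $i\ge i_4>i_1$ and so $\sigma_{m+1}=1$.

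Before $d_{i-1}$, each block of padding raises the level by at least $H_0+1$, while the word lowers it by at most $H_0$. Within a cell, $x_t$ and $y_t$ thus lie between the levels at the two ends of the cell, and so in $[0,K]$. After $d_{i-1}$, the level stays in $[K-H,K]$. The only positive reserve there is $\rho_m=1$ in the one-sided model, where $x_m\le K-k\beta\le K-2$. So $z^i(\xi)\in D_{[a_i,T]}$.

In gadget $j$, use the short dispatches
$$\hat z^A+\frac{\xi_j}{2\kappa}\zeta^A\qquad\text{and}\qquad\hat z^B-\frac{\xi_j}{2\kappa}\zeta^B,$$
which are feasible by (11). The long runs together change $(\Delta_{t_1},\dots,\Delta_{t_4},E)$ by $\frac{\xi_j}2(1,-1,-1,1,0)$. By (12), the weighted short runs make the opposite change.

No other increment changes, so the weighted sum of the vectors $x$ is unchanged. So is the sum of the vectors $y$, because $x$ and $E$ determine $y_m$, and $y_t=x_t$ in all other periods. Thus $X^*$ is a convex combination of feasible schedules. This proves part (a).

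### A.4 From a Decomposition to a Solution

Let $\varepsilon=\operatorname{dist}(X^*,\mathcal R_{K,T})$. Write $f\approx g$ if $|f-g|\le T^{O(1)}\varepsilon$. The argument below has a fixed number of steps, each combining polynomially many such relations with polynomially bounded coefficients, so the exponent stays bounded.

By Lemma 1, there are feasible dispatches $z^i,z^{A_j},z^{B_j}$ whose weighted sum agrees with that of the references up to $\approx$, in every coordinate. Put $r_j=i_3-i_1=i_4-i_2\ge1$, and consider

$$F(z)=(n+1)x_T-\sum_{t=1}^T\pi_t\Delta_t+\sum_{j=1}^Nr_jE_j(z).$$

Since $F$ is linear, the weighted sum of $F(\hat z)-F(z)$ over all runs is $\approx0$.

For each run, we will write $F$ as a constant plus terms, each an integer multiple of an affine function. Every term will be at least as large at the reference as anywhere on that run's dispatch polytope. All the losses are then nonnegative, and their weighted sum is $\approx0$. Hence each function with a nonzero multiplier is *pinned*, meaning that its values at $z$ and $\hat z$ agree up to $\approx$.

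**Long runs.** For run $i$, let $\mu_t=\max(i,s)$ in stage $s$. Summation by parts gives

$$F(z)=\sum_t(\mu_t-\pi_t)\Delta_t+\sum_jr_jE_j(z)+\sum_{s=i}^nx_{d_s}. \tag{17}$$

Terms before step $a_i$ vanish. At step $a_i$ the multiplier is positive, and the reference has the largest allowed increment, $\alpha_0$. Afterwards the reference climbs when $\mu_t>\pi_t$ and descends when $\mu_t<\pi_t$. It also has $x_{d_s}=K$ for $s\ge i$. In the one-sided model it has $E_j=\alpha$ in every gadget after $a_i$, which is the upper bound from (5a). So in that model (17) has the required form.

In the two-sided model, group steps $m$ and $m+1$ with $rE$. Write $\sigma=\sigma_m$, $\sigma'=\sigma_{m+1}$, $\rho=\rho_m$ and $\mu=\mu_m$. Up to a constant, the group equals $(\mu-i_2)\sigma+(\mu-i_3)\sigma'+r\rho$. We rewrite it as

$$\begin{aligned}
&(\mu-i_2)\sigma+(\mu-i_3)(\sigma'-\rho)+(\mu-i_1)\rho&&\text{if }\mu<i_2,\\
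&(\mu-i_2)(\sigma+\rho)+(\mu-i_3)(\sigma'-\rho)+(i_2-i_1)\rho&&\text{if }i_2\le\mu\le i_3,\\
&(\mu-i_2)(\sigma+\rho)+(\mu-i_3)\sigma'+(i_4-\mu)\rho&&\text{if }\mu>i_3.
\end{aligned}$$

By (10), each of $\sigma,\sigma',\rho,\sigma+\rho,\sigma'-\rho$ lies in $[0,1]$. The reference attains the appropriate bound in every nonzero term:

- In the first case it has $\sigma=\sigma'-\rho=0$, with $\rho=0$ if $\mu<i_1$ and $\rho=1$ if $\mu>i_1$.
- In the second case it has $(\sigma,\sigma',\rho)=(0,1,1)$. Here $\rho\approx1$ also pins $\sigma$ and $\sigma'$, by (10).
- In the third case it has $\sigma+\rho=\sigma'=1$, with $\rho=1$ if $\mu<i_4$ and $\rho=0$ if $\mu>i_4$.

In each case $E$ is pinned, as is each of the two increments whose price differs from $\mu$. So in both models, for long run $i$:

$$\text{every }E_j,\quad\text{every }x_{d_s}\text{ with }s\ge i,\quad\text{and every }\Delta_t\text{ with }\pi_t\ne\mu_t\quad\text{is pinned.} \tag{18}$$

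**Short runs.** A short run has $x_T=\sum_t\Delta_t=0$. Hence $F=\sum_t(\mu-\pi_t)\Delta_t+rE$ for any constant $\mu$. We choose $\mu$ and combine terms as follows, using that the run vanishes outside its interval.

| Model | Run | $\mu$ | Steps $m$ and $m+1$ together with $rE$ |
|---|---|---|---|
| two-sided | $A$ | $i_2$ | $ry_m-(i_2-i_1)x_m$ |
| two-sided | $B$ | $i_3$ | $ry_m-(i_4-i_3)x_m$ |
| one-sided | $A$ | $i_2$ | $0$ |
| one-sided | $B$ | $i_1$ | $ry_m-(i_2-i_1)\Delta_m$ |

The references of Section A.1 maximize each term in the last column. At every other step they take the largest allowed increment if $\pi_t<\mu$, and the smallest if $\pi_t>\mu$. This includes the increment $\alpha_0$ at a start-up and $-\beta_0$ at a shut-down.

Consequently $y_m$ is pinned, and $x$ has one remaining degree of freedom. For $A$ and $B$ respectively, it is $x_{m-1}$ and $x_{m+1}$ in the two-sided model, and $\Delta_{t_2}$ and $\Delta_{t_1}$ in the one-sided model. So there are numbers $\theta^A,\theta^B$ such that, in the coordinates $x$ and $y_m$,

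$$\kappa(z^A-\hat z^A)\approx\theta^A\zeta^A,\qquad \kappa(z^B-\hat z^B)\approx\theta^B\zeta^B. \tag{19}$$

**The bounds.** Sum $E_j$ over all runs. By (12), (18) and (19), we get $\theta^A_j+\theta^B_j\approx0$. Define $\xi_j=2\theta^A_j$.

The price $i_k$ of step $t_k$ exceeds the number of its stage. By (18), every long run other than $i_k$ is therefore pinned at that step. Summing $\Delta_{t_k}$ over all runs gives

$$\Delta_{t_k}(z^{i_k}-\hat z^{i_k})\approx\begin{cases}\ \ \,\xi_j/2,&k=1,4,\\-\xi_j/2,&k=2,3.\end{cases} \tag{20}$$

Thus the feasible runs $z^i$ satisfy (13) up to $\approx$. Since $\sigma_{t_1}\ge0$ and $\sigma_{t_4}\le1$, the distance from $\xi_j$ to $[l_j,h_j]$ is $\approx0$.

**The equations.** Let $\delta^i_t=x^i_t-\hat x^i_t$. Adding the increments up to $d_{i-1}$ and using (18) and (20) gives
$$\delta^i_{d_{i-1}}\approx(M\xi)_i/2.$$

Now follow $V_t=\sum_{i'\le i}\delta^{i'}_t$ through stage $i$. At a step that is not cheap, the increments of all runs $i'\le i$ are pinned. At a cheap step, the increments of all other runs, long and short, are pinned, and so is the weighted total. In both cases $V_t\approx V_{t-1}$. Using (18) at both ends of the stage, we obtain
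$$(M\xi)_i/2\approx\delta^i_{d_{i-1}}\approx V_{d_{i-1}}\approx V_{d_i}\approx0.$$

Moving $\xi$ to the nearest point of the box preserves $M\xi\approx0$. This proves part (b).

### A.5 Computing the Point

Suppose that $K$ is an integer or a fixed rational. All reference levels are then multiples of one fixed rational, so (16) has a common denominator $O(T)$.

In a cell before $d_{i-1}$, the rise of $\hat z^i$ has a default value independent of $i$, unless the cell's column satisfies $i_1\le i\le i_4$. In that range the correction is piecewise constant in $i$, with $O(1)$ pieces. One prefix-sum pass therefore gives the total correction for every $i$.

All corrected cells follow $a_i$, so $a_i$ is found by comparing one threshold with the prefix sums of the default rises. These sums are increasing, have bounded denominator and are $O(T)$. A lookup table thus gives all the $a_i$ in $O(T)$ time.

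In stage $s$, the runs $i<s$ coincide, run $s$ can be followed separately, and every other started run acts by comparing $i$ with $\pi_t$. At a marked step, all runs with $i\le\pi_t$ have started. The total increment and reserve at each step therefore take $O(1)$ operations, given the number of runs started so far. Hence $X^*$ is computable in $O(T)$ time.

Finally, evaluating the definitions directly needs only a fixed number of counters and accumulators of $O(\log T)$ bits. This gives the space bound and completes the proof of Theorem 1. □
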